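\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator*{\argmin}{argmin}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\real{\mathbb{R}}
\def\btheta{\bm{\theta}}
\def\bTheta{\bm{\Theta}}
\def\bvartheta{\bm{\vartheta}}
\def\hbtheta{\hat{\btheta}}
\def\bnu{\bm{\nu}}
\def\hbnu{\hat{\bnu}}
\def\bmu{\bm{\mu}}
\def\be{\bm{e}}
\def\bOmega{\bm{\Omega}}
\def\hOmega{\widehat{\bm{\Omega}}}

\newtheoremstyle{scstyle}{0.3cm}{0.2cm}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{scstyle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\renewcommand\theAssumption{\Alph{Assumption}}
\renewenvironment{proof}{\noindent{\scshape Proof:}}{\qed\par\vspace{0.2cm}}

\begin{document}

\title{A Short Consistency Proof for Multi-Signal Approaches in Inertial Sensor Calibration}
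\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic error of an inertial sensor is usually recorded several times, and the parameters of its model tend to change between recordings. Bakalli et al.\ proposed to fit the model to the average of the empirical wavelet variances, and their main theorem states that this estimator is consistent. Their proof goes through a weighted law of large numbers, uniform convergence of the objective function and a general theorem on extremum estimators. In this work we give a short, self-contained proof that uses none of these. It rests on the positive distance between a closed set and a disjoint compact set, on Chebyshev's inequality, and on the fact that a variance estimate is non-negative. Unequal weights and an estimated weighting matrix require no extra work. The proof covers the sequential limit in the length and number of the signals, and it covers every joint limit when the wavelet variance estimator has vanishing bias, as the standard one does. The original proof uses this last property implicitly, and we show that it cannot be removed. We also show that the convergence rates stated alongside the theorem need correcting.
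\end{abstract}

\begin{IEEEkeywords}
Generalized Method of Wavelet Moments, Inertial Sensor Calibration, Minimum Distance Estimation, Consistency
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{N}{avigation} filters need a model for the stochastic errors of the accelerometers and gyroscopes that feed them. This model is estimated from long static recordings, for instance through the Generalized Method of Wavelet Moments (GMWM) \cite{gmwm}, which selects the parameter whose theoretical Wavelet Variance (WV) is closest to the empirical one. When the recording is repeated, the replicates often agree on the structure of the model but not on its parameter values. This observation led \cite{bakalli2017} and \cite{radi2019} to the ``near-stationary'' setting, where each replicate has its own parameter drawn from an unspecified distribution.

The asymptotic theory for this setting is due to Bakalli et al.\ \cite{source}. They introduced the Average WV (AWV) estimator, and their main result \cite[Theorem~2]{source} states that it converges to the parameter that best represents all replicates. Their proof is the only one we know of. It follows the route taken for a single signal (see, e.g., \cite{matching,robust}), in which the objective function is shown to converge uniformly so that Theorem~2.1 of \cite{newey} applies. The limit of the objective function is obtained from the weighted law of large numbers of \cite{jamison} and a conditioning argument.

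This work gives a proof in which the convergence of the objective function is never studied. The idea is that the estimator can only be far from its target if the average WV or the weighting matrix is far from its own, and these events can be bounded directly. The ingredients are classical, and we claim only their use to shorten this proof. Treating a minimum distance estimator through its continuity in the underlying statistic goes back at least to \cite{wolfowitz}. It is used for moment structures in \cite{shapiro}, and the compactness argument is the one behind Berge's maximum theorem \cite{berge}. The use of non-negativity to obtain convergence in mean is Scheff\'e's \cite{scheffe}. The need to distinguish sequential from joint limits is well known for panel data \cite{phillips}.

The paper has three further sections. Sec.~\ref{sec:ms} recalls the framework, proves the theorem and then examines its scope. Sec.~\ref{sec:case} works out a white noise example which shows that two of the statements in \cite{source} cannot be taken literally. Sec.~\ref{sec:conclusion} summarizes the results. Throughout, references to \cite{source} concern its arXiv version.

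\section{Multi-Signal Calibration}
\label{sec:ms}

We keep the setting and most of the notation of \cite{source}. For a vector $\bm{z}$ and a square matrix $\bm{W}$ we write $\|\bm{z}\|^2_{\bm{W}} := \bm{z}^{\intercal}\bm{W}\bm{z}$. The Euclidean norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_S$.

\subsection{Near-Stationary Framework}

There are $K$ independent replicates, with lengths $T_1,\ldots,T_K$ and $T := \min_i T_i$. Replicate $i$ follows the model $F_{\bvartheta_i}$, where the $\bvartheta_i$ are independent draws from a distribution $G$ on $\bTheta \subset \real^p$. The theoretical WV of $F_{\btheta}$ at $J \geq p$ fixed scales is $\bnu(\btheta) \in \real_+^J$, and $\hbnu_i \in \real_+^J$ is the WV estimated on replicate $i$. The law of the error
$$\be_i := \hbnu_i - \bnu(\bvartheta_i)$$
depends on $i$ only through $T_i$. We write $\be(t)$ for the error of a replicate of length $t$, and $\bm{b}(t) := \E[\be(t)]$ for its bias.

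Given a positive definite matrix $\bOmega_0$, the target is
\begin{equation*}
\btheta_0 := \argmin_{\btheta \in \bTheta} Q(\btheta), \quad
Q(\btheta) := \E\|\bnu(\bvartheta_1) - \bnu(\btheta)\|^2_{\bOmega_0}.
\end{equation*}
As in \cite{source}, this definition presupposes that the minimizer is unique (see Remark~\ref{rem:used} for the case where it is not). With $\bmu := \E[\bnu(\bvartheta_1)]$, expanding the square gives
\begin{equation}
Q(\btheta) = \|\bmu - \bnu(\btheta)\|^2_{\bOmega_0} + \E\|\bnu(\bvartheta_1) - \bmu\|^2_{\bOmega_0}.
\label{eq:square}
\end{equation}

\subsection{Multi-Signal Approaches}

The replicates receive non-random weights such that
\begin{equation}
\sum_{i=1}^K w_i = 1 \quad \text{and} \quad 0 \leq w_i \leq C/K
\label{eq:weights}
\end{equation}
for some constant $C$. With $\bar{\bnu} := \sum_i w_i \hbnu_i$, the AWV estimator is any measurable choice of
$$\hbtheta^{\dagger} \in \argmin_{\btheta \in \bTheta} \|\bar{\bnu} - \bnu(\btheta)\|^2_{\hOmega},$$
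where $\hOmega$ is either $\bOmega_0$ or an estimator of it.

The Multi-Signal GMWM (MS-GMWM) minimizes instead
$$\sum_i w_i \|\hbnu_i - \bnu(\btheta)\|^2_{\hOmega} = \|\bar{\bnu} - \bnu(\btheta)\|^2_{\hOmega} + \sum_i w_i \|\hbnu_i - \bar{\bnu}\|^2_{\hOmega}.$$
The last sum is free of $\btheta$, so the two problems have the same solutions. This recovers \cite[Proposition~1]{source} without derivatives, and all that we prove for the AWV also holds for the MS-GMWM.

\subsection{Statistical Properties}

We first restate the assumptions of \cite{source}, denoting by $\bm{A}(\btheta)$ the Jacobian of $\bnu$ at $\btheta$.

\begin{Assumption}[Parameter Space]
\label{as:A}
The set $\bTheta$ is compact and contains $\btheta_0$ in its interior.
\end{Assumption}

\begin{Assumption}[Theoretical WV]
\label{as:B}
The map $\bnu$ is injective and continuously differentiable on $\bTheta$, and $\bm{A}(\btheta_0)^{\intercal}\bOmega_0\bm{A}(\btheta_0)$ is invertible.
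\end{Assumption}

\begin{Assumption}[Asymptotics]
\label{as:C}
We have $\|\be(t)\| = o_p(1)$ as $t \to \infty$, and $\|\hOmega - \bOmega_0\|_S = o_p(1)$ in the limit under consideration.
\end{Assumption}

The theorem is stated in \cite{source} for ``$K,T \to \infty$''. This can mean the sequential limit, in which $\lim_K \limsup_T$ is applied to the probability of an error, or the joint limit. The proof given there also takes Assumption~\ref{as:C} to entail $\E[\hbnu_i] \to \bmu$, that is,
\begin{equation}
\bm{b}(t) \to \bm{0} \quad \text{as } t \to \infty.
\label{eq:bias}
\end{equation}
This property is automatic for the standard estimator based on the Maximal Overlap Discrete Wavelet Transform (MODWT), which is unbiased \cite{percival}. It does not follow from convergence in probability, so we state it explicitly where it is needed.

\begin{Theorem}
\label{thm:main}
Under Assumptions \ref{as:A} to \ref{as:C}, the AWV satisfies
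$$\|\hbtheta^{\dagger} - \btheta_0\| = o_p(1)$$
in each of the following cases:
\begin{itemize}
\item[(i)] $T \to \infty$ and then $K \to \infty$;
\item[(ii)] $K,T \to \infty$ at arbitrary relative rates, and \eqref{eq:bias} holds.
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $\varepsilon > 0$. On $\real^J \times \real^{J \times J} \times \bTheta$, define the continuous function
$$f(\bm{x},\bm{W},\btheta) := \|\bm{x} - \bnu(\btheta)\|^2_{\bm{W}} - \|\bm{x} - \bnu(\btheta_0)\|^2_{\bm{W}}.$$
The closed set $\{f \leq 0\}$ contains $(\bar{\bnu},\hOmega,\hbtheta^{\dagger})$. It does not meet the compact set $\{(\bmu,\bOmega_0,\btheta) : \btheta \in \bTheta,\ \|\btheta - \btheta_0\| \geq \varepsilon\}$, on which $f = Q(\btheta) - Q(\btheta_0) > 0$ by \eqref{eq:square}. The two sets are thus a positive distance apart, so there is a constant $\delta > 0$ such that
$$\|\hbtheta^{\dagger} - \btheta_0\| \geq \varepsilon \ \Longrightarrow\ \|\bar{\bnu} - \bmu\| + \|\hOmega - \bOmega_0\|_S \geq 3\delta.$$
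Next, with $\bar{\be} := \sum_i w_i \be_i$, we have
\begin{equation}
\bar{\bnu} - \bmu = \sum_i w_i\left(\bnu(\bvartheta_i) - \bmu\right) + \bar{\be}.
\label{eq:split}
\end{equation}
The sum has mean square $\sigma^2 \sum_i w_i^2 \leq C\sigma^2/K$, where $\sigma^2 := \E\|\bnu(\bvartheta_1) - \bmu\|^2$ is finite because $\bnu$ is bounded. By Chebyshev's inequality,
\begin{equation}
\begin{aligned}
\Prob(\|\hbtheta^{\dagger} - \btheta_0\| \geq \varepsilon) \leq \frac{C\sigma^2}{K\delta^2} &+ \Prob(\|\hOmega - \bOmega_0\|_S \geq \delta)\\
&+ \Prob(\|\bar{\be}\| \geq \delta).
\end{aligned}
\label{eq:bound}
\end{equation}
The first two terms tend to zero, and only the third remains.

In case (i), $\|\bar{\be}\| \leq \max_{i \leq K}\|\be_i\| = o_p(1)$ for each fixed $K$.

In case (ii), let $\xi(t)$ be a coordinate of $\be(t)$. Since WV estimates are non-negative, the negative part $\xi(t)^-$ is at most $\max_{\bTheta}\|\bnu\|$. It is also $o_p(1)$, so $\E[\xi(t)^-] \to 0$ and, by \eqref{eq:bias},
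$$\E|\xi(t)| = \E[\xi(t)] + 2\,\E[\xi(t)^-] \to 0.$$
Hence $\E\|\bar{\be}\| \leq \sup_{t \geq T}\E\|\be(t)\| \to 0$, and Markov's inequality ends the proof.
\end{proof}

\begin{Remark}
\label{rem:used}
From Assumptions \ref{as:A} and \ref{as:B} we used only the compactness of $\bTheta$ and the continuity of $\bnu$. If $Q$ has several minimizers, let $\btheta_0$ be any of them in the definition of $f$. The same proof then shows that the distance from $\hbtheta^{\dagger}$ to the set of minimizers is $o_p(1)$. Also, if Assumption~\ref{as:C} is read uniformly over the replicates, as $\max_{i \leq K}\|\be_i\| = o_p(1)$, the argument for case (i) gives the joint limit without \eqref{eq:bias}.
\end{Remark}

A comment following the theorem in \cite{source} adds that $T$ need not diverge when the WV estimator is unbiased. This also follows from \eqref{eq:bound}.

\begin{Corollary}
\label{cor:fixed}
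Suppose that Assumptions \ref{as:A} to \ref{as:C} hold and that $\bm{b}(t) = \bm{0}$ for all $t$. Then $\|\hbtheta^{\dagger} - \btheta_0\| = o_p(1)$ as $K \to \infty$, whatever the lengths $T_i$.
\end{Corollary}

\begin{proof}
As in case (ii), the numbers $\E\|\be(t)\|$ are finite and tend to zero. Therefore
$$r(M) := \sup_t \E\left[\|\be(t)\|\,\bm{1}\{\|\be(t)\| > M\}\right] \to 0$$
as $M \to \infty$. Split each $\be_i$ according to whether $\|\be_i\| \leq M$, and center both parts. By independence, the weighted sum of the bounded parts has mean square at most $CM^2/K$, so that $\E\|\bar{\be}\| \leq M\sqrt{C/K} + 2r(M)$. Taking $M = K^{1/4}$ and using \eqref{eq:bound} gives the result.
\end{proof}

This completes the consistency results. The two remaining propositions play no part in them and only delimit what can be proved. The first shows that \eqref{eq:bias} is necessary for the joint limit in every model with as many scales as parameters.

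\begin{Proposition}
\label{prop:necessary}
Suppose that Assumptions \ref{as:A} to \ref{as:C} hold, with $J = p$, $\hOmega = \bOmega_0$, $T_i = T$ and $w_i = 1/K$. If $\|\hbtheta^{\dagger} - \btheta_0\| = o_p(1)$ along every sequence with $K,T \to \infty$, then \eqref{eq:bias} holds.
\end{Proposition}

\begin{proof}
The matrix $\bm{A}(\btheta)$ is square and is invertible on an open ball $U \subset \bTheta$ around $\btheta_0$. The first-order conditions therefore give $\bmu = \bnu(\btheta_0)$, and $\bar{\bnu} = \bnu(\hbtheta^{\dagger})$ whenever $\hbtheta^{\dagger} \in U$. Consistency thus implies $\bar{\bnu} - \bmu = o_p(1)$ and, by \eqref{eq:split}, $\bar{\be} = o_p(1)$ along every such sequence.

Suppose that \eqref{eq:bias} fails. Every coordinate satisfies $\E[\xi(t)^-] \to 0$, since this step did not use \eqref{eq:bias}. Hence there are a coordinate $\xi$, a number $c > 0$ and lengths $t_n \to \infty$ with $c < \E[\xi(t_n)] \leq \infty$. For $T = t_n$, the law of large numbers provides $K_n \geq n$ such that this coordinate of $\bar{\be}$ exceeds $c$ with probability at least $1/2$. This contradicts $\bar{\be} = o_p(1)$ along $(K_n,t_n)$.
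\end{proof}

The other theorem of \cite{source} concerns the Average GMWM (AGMWM), defined as $\hbtheta^{\circ} := \sum_i w_i \tilde{\bvartheta}_i$, where $\tilde{\bvartheta}_i$ is a measurable function of $\hbnu_i$ that minimizes $\|\hbnu_i - \bnu(\cdot)\|_{\bOmega_0}$ on $\bTheta$. With $\btheta^{\circ} := \E[\bvartheta_1]$, it asserts that $\sqrt{KT}(\hbtheta^{\circ} - \btheta^{\circ})$ is asymptotically normal \cite[Theorem~1]{source}. However, longer signals do not reduce the variation between replicates, a fact that is familiar from heterogeneous panels \cite{pesaran,okui}. A valid version is the following, where $s^2 := \sum_i w_i^2$ lies between $1/K$ and $C/K$.

\begin{Proposition}
\label{prop:agmwm}
If Assumptions \ref{as:A} to \ref{as:C} hold and $K,T \to \infty$ at arbitrary relative rates, then $\E[\hbtheta^{\circ}] \to \btheta^{\circ}$ and
$$s^{-1}\big(\hbtheta^{\circ} - \E[\hbtheta^{\circ}]\big) \xrightarrow{\mathcal{D}} \mathcal{N}\left(\bm{0},\mathbb{V}[\bvartheta_1]\right).$$
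\end{Proposition}

\begin{proof}
Let $\bm{u}_i := \tilde{\bvartheta}_i - \bvartheta_i$. The triangle inequality and the definition of $\tilde{\bvartheta}_i$ give $\|\bnu(\tilde{\bvartheta}_i) - \bnu(\bvartheta_i)\|_{\bOmega_0} \leq 2\|\be_i\|_{\bOmega_0}$. A continuous injection on a compact set has a uniformly continuous inverse, and the $\bm{u}_i$ are uniformly bounded. Hence $\eta := \max_i \E\|\bm{u}_i\|^2 \to 0$, which proves the first claim. The normalized estimator equals
$$\sum_i \frac{w_i}{s}(\bvartheta_i - \btheta^{\circ}) + \sum_i \frac{w_i}{s}(\bm{u}_i - \E[\bm{u}_i]).$$
By independence, the second sum has mean square at most $\eta$. The first has covariance $\mathbb{V}[\bvartheta_1]$ and independent centered terms that are uniformly $\mathcal{O}(K^{-1/2})$, so Lindeberg's central limit theorem applies to it.
\end{proof}

If $\sqrt{KT}(\hbtheta^{\circ} - \btheta^{\circ})$ had a limit in distribution, then $s^{-1}(\hbtheta^{\circ} - \btheta^{\circ})$ would be $o_p(1)$. The latter differs from the quantity in Proposition~\ref{prop:agmwm} by a non-random shift, so this is only possible when $G$ is a point mass.

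\subsection{Discussion}

The proof of Theorem~\ref{thm:main} saves work in two places. First, uniform convergence over $\bTheta$ and the theorem on extremum estimators are together replaced by the separation of two fixed sets. The weighting matrix is just one more argument of $f$, so its estimation needs no separate analysis. The argument also does not require $\bmu$ to lie in $\bnu(\bTheta)$, which can fail for models with autoregressive components.

Second, no law of large numbers is applied to the $\hbnu_i$. These vectors are unbounded and their laws change with the $T_i$, which makes them awkward to average. In \eqref{eq:split}, averaging is only needed for the bounded and identically distributed vectors $\bnu(\bvartheta_i)$, where a variance computation suffices. The errors $\be_i$ are handled one at a time, without using their independence or their variances.

\section{Case Study - White Noise}
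\label{sec:case}

Let $F_{\theta}$ be Gaussian white noise with variance $\theta \in [1,6]$, and let $G$ be uniform on $[2,3]$. We use the first Haar scale only, so that $J = p = 1$ and $\nu(\theta) = \theta/2$, and we take $\widehat{\Omega} = \Omega_0 = 1$, $T_i = T$ and $w_i = 1/K$. Then $\theta_0 = 5/2$, and $\hat{\theta}^{\dagger}$ is the point of $[1,6]$ nearest to $2\bar{\nu}$. The MODWT estimator
$$\hat{\nu}_i = \frac{1}{4(T-1)}\sum_{t=2}^T \big(X^{(i)}_t - X^{(i)}_{t-1}\big)^2$$
is unbiased given $\vartheta_i$. Conditionally on $\vartheta_i$, its terms have uniformly bounded variances and are independent when more than one step apart, so $\E[e_i^2] = \mathcal{O}(1/T)$. Assumptions \ref{as:A} to \ref{as:C} and \eqref{eq:bias} hold, and Theorem~\ref{thm:main} applies in both of its cases.

To see that the joint limit can fail without \eqref{eq:bias}, add to $\hat{\nu}_i$ the term
$$T \cdot \bm{1}\big\{X^{(i)}_1 = \max_{t \leq T} X^{(i)}_t\big\}.$$
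By exchangeability this term is non-zero with probability $1/T$, so Assumptions \ref{as:A} to \ref{as:C} still hold. The added terms are independent, with mean $1$ and variance $T-1$. Along $K = T^2$ their average therefore tends to $1$ in probability, and $\hat{\theta}^{\dagger}$ tends to $9/2$ instead of $5/2$.

Returning to the MODWT estimator, we can also compute the rate of the AWV. We have $2\bar{\nu} = K^{-1}\sum_i \vartheta_i + 2\bar{e}$ with $K\,\E[\bar{e}^2] = \mathcal{O}(1/T)$, and $\hat{\theta}^{\dagger} = 2\bar{\nu}$ with probability tending to one. As $K,T \to \infty$, the central limit theorem gives
$$\sqrt{K}(\hat{\theta}^{\dagger} - \theta_0) \xrightarrow{\mathcal{D}} \mathcal{N}(0,1/12).$$
The rate $\sqrt{KT}$ stated in \cite[Proposition~2]{source} therefore fails in this example.

\section{Conclusions}
\label{sec:conclusion}

We have derived the consistency of the AWV and MS-GMWM estimators from the single elementary bound \eqref{eq:bound}. This bound covers the sequential limit, every joint limit under the vanishing bias on which the original proof also relies, and bounded signal lengths when the WV estimator is unbiased. In particular, the theorem of \cite{source} holds exactly as stated for the standard MODWT estimator. The proof uses nothing about wavelets beyond the non-negativity of the estimates, so it applies equally to the Allan variance and to other non-negative moments.

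\end{document}
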